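# Rank four relaxations of the max cut problem have the full Goemans–Williamson gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case ratio $\alpha_r$ between the maximum cut of a graph with nonnegative weights and the optimal value of its rank $r$ semidefinite relaxation. This ratio is at least the Goemans–Williamson constant $\alpha_{\rm GW}=0.8785\ldots$, and it is known to be larger for $r\le 3$. Avidor and Zwick conjectured that it is larger for every fixed $r$. We disprove the conjecture by showing that $\alpha_r=\alpha_{\rm GW}$ for all $r\ge4$. First, we prove that hemispheres are the only maximum cuts, up to null sets, of the unit sphere of $\mathbb R^4$ when two points are joined if they form exactly the Goemans–Williamson angle. Then, for every sufficiently small $\varepsilon>0$, we construct a weighted graph with $O(\varepsilon^{-3/2})$ vertices whose ratio is at most $\alpha_{\rm GW}+\varepsilon$ and whose optimal SDP solutions all have rank four.

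**Keywords:** semidefinite programming - low rank relaxations - max cut problem - integrality gap - isoperimetric inequalities

## 1 Introduction

The subject of this paper is the quality of the bounds that low rank Semidefinite Programming (SDP) relaxations give for the max cut problem. Let $G$ be a graph on $n$ vertices with edge weights $a_{ij}\ge0$, not all zero. Its relaxation of rank $r$ is

$$
z_r(G)=\max\Big\{\sum_{i<j}a_{ij}\frac{1-v_i^Tv_j}{2}\ :\ v_i\in\mathbb R^r,\ \|v_i\|=1,\ i=1,\dots,n\Big\}. \tag{1}
$$

For $r=1$ this is the max cut problem, and for $r=n$ it is the usual SDP relaxation. The intermediate problems underlie the nonlinear programming methods of Burer and Monteiro [4] and of Grippo, Palagi and Piccialli [13], as well as the rank two heuristic of [5]. In [13] their values are arranged in a monotone chain, which reaches the SDP value at the smallest rank $r_{\min}$ of an optimal SDP solution. Every member of the chain bounds the maximum cut at least as well as the SDP does. We ask for which ranks the bound is strictly better in the worst case, as measured by

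$$
\alpha_r=\inf_G\ \frac{z_1(G)}{z_r(G)} .
$$

Goemans and Williamson [12] proved that $\alpha_r\ge\alpha_{\rm GW}=0.8785\ldots$ for all $r$. Feige and Schechtman [11] proved that $\alpha_r\to\alpha_{\rm GW}$ as $r\to\infty$. Their graphs discretize spheres of growing dimension, and the number of vertices is exponential in that dimension.

For small ranks the ratio is better. Goemans showed that $\alpha_2=32/(25+5\sqrt5)=0.8844\ldots$ (see [1]). Avidor and Zwick [1] showed that $\alpha_3>\alpha_{\rm GW}$ and conjectured that an improvement is possible in every fixed dimension. Oliveira and Vallentin [14] characterized $\alpha_r$ by a convex problem and computed upper bounds, leaving the conjecture open for all $r\ge4$.

Two related results point in the direction of the conjecture. For general positive semidefinite objectives, solutions in $\mathbb R^r$ can be rounded with a ratio that exceeds the limiting value $2/\pi$ by a term of order $1/r$ [3]. For max cut, Chang, Ghoshal and Lee [6] recently obtained the ratio $\alpha_{\rm GW}+2^{-O(r)}$ for solutions in $\mathbb R^r$ that also satisfy the triangle inequalities.

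We prove that the conjecture fails in all the remaining cases: $\alpha_r=\alpha_{\rm GW}$ for every $r\ge4$. Thus no rounding procedure for four dimensional solutions of (1), whatever its running time, guarantees a larger fraction of their value than a random hyperplane does. In particular, the triangle inequalities cannot be removed from the theorem of [6]. Since the dimension is fixed, we also obtain instances with ratio at most $\alpha_{\rm GW}+\varepsilon$ whose size is polynomial in $1/\varepsilon$.

The passage from a sphere to finite graphs follows [11], and the role of the graph with a single edge angle is already clear in [1, 14]. The new ingredient is the solution of the max cut problem for that graph on the sphere $S^3\subset\mathbb R^4$. The symmetrization arguments of [2, 11] require edge weights that are monotone in the angle, so they do not apply. Indeed, on $S^2$ hemispheres are not optimal [1]; see also [8] for a related problem at other angles. We compare a cut with the hemisphere in the direction of its barycenter, as Eldan [10] does in Gaussian space. We then bound the possible gain by quadratic forms that act on each meridian separately. The proof involves finitely many numerical comparisons, which are all given in the text.

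In Section 2 we recall two known facts and state the results. In Section 3 we derive necessary conditions for a cut of $S^3$ to be as good as a hemisphere. Section 4 contains a spectral inequality, and in Section 5 we combine it with an estimate along the meridians to prove that hemispheres are optimal. In Section 6 we construct the finite instances.

### 1.1 Notation and terminology

We write $A=(a_{ij})$ for the weighted adjacency matrix, whose diagonal is zero, and $\mathrm{Diag}(\lambda)$ for the diagonal matrix with diagonal $\lambda$. The notation $M\succeq0$ means that $M$ is symmetric and positive semidefinite.

The uniform probability measures on $S^3$ and $S^2$ are $d\mu$ and $d\omega$. For scalar or vector valued functions on $S^3$ we set $\langle f,g\rangle=\int f^Tg\,d\mu$, and $\|f\|_p$ is the norm of $L^p(\mu)$. We use the coordinates

$$
x=(\cos\psi,\ \omega\sin\psi),\qquad \psi\in[0,\pi],\ \omega\in S^2,\qquad d\mu=\tfrac2\pi\sin^2\psi\,d\psi\,d\omega .
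$$

A *meridian* is a curve on which $\omega$ is constant.

Throughout, $\theta=2.3311223\ldots$ is the *Goemans–Williamson angle*. It is the minimizer of $\vartheta/(1-\cos\vartheta)$ on $(0,\pi]$, and it satisfies $\tan(\theta/2)=\theta$. We set

$$
t=-\cos\theta=0.6891577\ldots,\qquad s=\sin\theta=0.7246113\ldots,\qquad \alpha_{\rm GW}=\frac{2\theta}{\pi(1+t)} .
$$

In particular, $0.951<t/s<0.952$.

## 2 Low rank relaxations of max cut and their gaps

Let $V$ be the matrix with rows $v_i^T$. The substitution $X=VV^T$ identifies Problem (1), for $r\ge n$, with

$$
z_{\rm SDP}=\max\Big\{\sum_{i<j}a_{ij}\frac{1-X_{ij}}2\ :\ X\succeq0,\ X_{ii}=1,\ i=1,\dots,n\Big\}. \tag{SDP}
$$

Hence $z_1\le z_2\le\dots\le z_{r_{\min}}=z_{\rm SDP}$. We need two known results. The first is the guarantee of hyperplane rounding.

**Proposition 1 ([12])** *Every graph with nonnegative weights satisfies $z_1\ge\alpha_{\rm GW}\,z_{\rm SDP}$.* □

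The second is a global optimality condition, which we state with rescaled multipliers.

**Proposition 2 (Proposition 6 in [13])** *Let $V$ have unit rows. Then $VV^T$ solves Problem* (SDP) *if and only if there is $\lambda\in\mathbb R^n$ such that $(A+\mathrm{Diag}(\lambda))V=0$ and $A+\mathrm{Diag}(\lambda)\succeq0$.* □

Our main result shows that Proposition 1 is sharp even for graphs with $r_{\min}=4$.

**Theorem 1** *There are constants $C,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, there is a graph with nonnegative weights and at most $C\varepsilon^{-3/2}$ vertices for which:*

(i) *$z_1\le(\alpha_{\rm GW}+\varepsilon)\,z_4$;*

(ii) *every optimal solution of Problem* (SDP) *has rank four.*

*Consequently, $\alpha_r=\alpha_{\rm GW}$ for all $r\ge4$.*

Since $\alpha_3>\alpha_{\rm GW}$ by [1], four is the smallest rank with this property.

Theorem 1 rests on an isoperimetric inequality. Let $(x,y)$ be a random pair of points of $S^3$ at angle $\theta$. That is, $x$ has law $\mu$ and $y=-tx+se$, where $e$ is a uniform unit vector orthogonal to $x$. Define

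$$
J(f)=-\mathbb E\,[f(x)f(y)] .
$$

If $f$ takes the values $\pm1$, then $(1+J(f))/2$ is the probability that $f$ separates $x$ from $y$.

**Theorem 2** *Let $\theta$ be the Goemans–Williamson angle. Every measurable $f:S^3\to[-1,1]$ satisfies*

$$
J(f)\le\frac{2\theta}{\pi}-1 .
$$

*Equality holds if and only if $f(x)=\mathrm{sign}(v^Tx)$ almost everywhere, for some unit vector $v$.*

## 3 Optimality conditions for a cut of the sphere

In this section we examine a function that does at least as well as a hemisphere. Define

$$
(Hf)(x)=-\mathbb E\,[f(y)\mid x],
$$

so that $J(f)=\langle f,Hf\rangle$. The operator $H$ is a self-adjoint contraction of $L^2(\mu)$. By the Funk–Hecke formula (see [9]), it acts on the spherical harmonics of degree $j-1$ as multiplication by

$$
\nu_j=-\frac{\sin j\theta}{j\,s},\qquad j=1,2,\dots
$$

The eigenvalue $\nu_2=t$ belongs to the linear functions, which have the orthonormal basis $2x_1,\dots,2x_4$. We denote by $\Pi$ the orthogonal projection onto them.

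The numbers $\nu_1,\nu_3,\nu_4,\nu_6$ are negative, $\nu_5=0.21803\ldots$, and $\nu_j\le1/(7s)<0.2$ for $j\ge7$. Therefore

$$
\nu_j\le\nu_5<0.2181\qquad\text{for all } j\ne2. \tag{2}
$$

Let $f_0(x)=\mathrm{sign}(x_1)$. A fixed hyperplane through the origin separates $x$ from $y$ with probability $\theta/\pi$, so

$$
J(f_0)=2\theta/\pi-1>0.4840 .
$$

Given $x$, we have $y_1=-t\cos\psi+sU\sin\psi$, where $U$ is uniform on $[-1,1]$. It follows that

$$
Hf_0=hf_0,\qquad h=\min\Big\{1,\ \frac ts\,|\cot\psi|\Big\}. \tag{3}
$$

Since $J$ is invariant under rotations, we may restrict attention to functions with

$$
\int f(x)\,x\,d\mu=(b,0,0,0)^T,\qquad b\ge0. \tag{4}
$$

The next proposition describes the difference between such a function and $f_0$.

**Proposition 3 (Necessary conditions)** *Let $f:S^3\to[-1,1]$ satisfy (4) and $J(f)\ge J(f_0)$. Set*

$$
u=\frac{1-ff_0}2\in[0,1],\qquad w=uf_0,\qquad \beta=\int|x_1|\,u\,d\mu .
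$$

*Then*

$$
\langle w,Hw\rangle\ge\int hu\,d\mu, \tag{5}
$$

*and*

$$
\Pi w=4\beta x_1,\qquad 0\le\beta\le0.0244 . \tag{6}
$$

**Proof.** We have $f=f_0-2w$ almost everywhere. By (3),

$$
J(f)-J(f_0)=4\langle w,Hw\rangle-4\int hu\,d\mu,
$$

which gives (5). By (4), $w$ is orthogonal to $x_2,x_3,x_4$. Moreover,

$$
\langle w,x_1\rangle=\beta=\frac12\Big(\frac4{3\pi}-b\Big),
$$

since $\int|x_1|\,d\mu=4/(3\pi)$. This proves the formula for $\Pi w$.

Finally, $\|\Pi f\|_2^2=4b^2$ and $\|f\|_2\le1$, so (2) yields

$$
0.4840\le J(f)\le0.6892\cdot4b^2+0.2181\,(1-4b^2).
$$

Hence $4b^2\ge0.5644$ and $b>0.37563$. As $4/(3\pi)<0.42442$, we get $\beta\le0.0244$. □

To prove Theorem 2 it remains to show that (5) and (6) force $u=0$.

## 4 A spectral inequality

In this section we bound $\langle w,Hw\rangle$ by forms that do not couple different meridians. Let

$$
\Gamma(\psi,\tau)=\frac{\sinh\big(3\min\{\psi,\tau\}\big)\,\sinh\big(3\pi-3\max\{\psi,\tau\}\big)}{3\sinh3\pi}
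$$

be the Green function of $-d^2/d\psi^2+9$ on $(0,\pi)$ with zero boundary values. For $W\in L^2(0,\pi)$ put

$$
\mathcal G(W)=\int_0^\pi\!\!\int_0^\pi\Gamma(\psi,\tau)W(\psi)W(\tau)\,d\psi\,d\tau .
$$

Completing the square shows that, for every smooth $\zeta$ vanishing at $0$ and $\pi$,

$$
\mathcal G(W)\ge2\int_0^\pi W\zeta\,d\psi-\int_0^\pi(\zeta'^2+9\zeta^2)\,d\psi. \tag{7}
$$

We use the standard separation of variables on $S^3$ (see [9]). Fix an integer $\ell\ge0$ and set $\kappa=\ell(\ell+1)$. For $j>\ell$, let $\varphi_j$ be the positive multiple of

$$
(\sin\psi)^{\ell+1}\,C^{(\ell+1)}_{j-\ell-1}(\cos\psi)
$$

with unit norm in $L^2(0,\pi)$, where $C^{(\ell+1)}_k$ is the Gegenbauer polynomial. These functions form an orthonormal basis of $L^2(0,\pi)$. If $Z$ is a spherical harmonic of degree $\ell$ on $S^2$, then $Z(\omega)\varphi_j(\psi)/\sin\psi$ is a spherical harmonic of degree $j-1$ on $S^3$.

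The differential equation and the recurrence of the Gegenbauer polynomials read

$$
-\varphi_j''+\frac{\kappa}{\sin^2\psi}\,\varphi_j=j^2\varphi_j, \tag{8}
$$

$$
\varphi_j\cos\psi=c_j\varphi_{j+1}+c_{j-1}\varphi_{j-1},\qquad c_j=\sqrt{\frac{j(j+1)-\kappa}{4j(j+1)}},
$$

where the term with $\varphi_\ell$ is absent. Therefore every $W=\sum_{j>\ell}w_j\varphi_j$ satisfies

$$
\int_0^\pi W^2\cos^2\psi\,d\psi=c_{\ell+1}^2w_{\ell+2}^2+\sum_{m\ge\ell+2}(c_{m-1}w_{m-1}+c_mw_{m+1})^2. \tag{9}
$$

We first bound $\mathcal G$ from below by a diagonal form. Set $N_j=j^2-\kappa+9$, with three exceptions:

$$
N_5=\tfrac{104}5\ \ \text{if }\ell=3;\qquad N_5=\tfrac{79}6\ \text{ and }\ N_7=\tfrac{853}{21}\ \ \text{if }\ell=4 .
$$

**Proposition 4** *For every $\ell\ge0$ and $W=\sum_{j>\ell}w_j\varphi_j\in L^2(0,\pi)$, we have $\mathcal G(W)\ge\sum_{j>\ell}w_j^2/N_j$.*

**Proof.** Let $\zeta=\sum\zeta_j\varphi_j$ be a finite sum. From (8) and $1/\sin^2\psi\ge1+\cos^2\psi$ we obtain

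$$
\int_0^\pi(\zeta'^2+9\zeta^2)\,d\psi\le\sum_j(j^2-\kappa+9)\zeta_j^2-\kappa\int_0^\pi\zeta^2\cos^2\psi\,d\psi .
$$

The subtracted term is nonnegative. For $\ell=3$, by (9), it is at least $12c_4^2\zeta_5^2=\frac65\zeta_5^2$. For $\ell=4$ it is at least

$$
20(c_5\zeta_5+c_6\zeta_7)^2\ge10c_5^2\zeta_5^2-20c_6^2\zeta_7^2=\tfrac56\zeta_5^2-\tfrac{55}{21}\zeta_7^2 .
$$

In all cases, $\int(\zeta'^2+9\zeta^2)\,d\psi\le\sum N_j\zeta_j^2$. Now take $\zeta=\sum_{j\le k}w_j\varphi_j/N_j$ in (7) and let $k\to\infty$. □

Next we bound (9) from below by a diagonal form. We split each square between its two indices, as in the classical method of chain sequences for tridiagonal forms [7]. For $m\ge\ell+2$ define $Y_m=m-\kappa/m$. Since $\kappa\le(m-2)(m-1)$, we have

$$
Y_m\ge3-\frac2m . \tag{10}
$$

**Definition 1 (Admissible pairs)** *A pair $(p_m,q_m)$, with $m\ge\ell+2$, is admissible if*

$$
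Y_m-p_m\ge0,\qquad Y_m+q_m\ge0,\qquad (Y_m-p_m)(Y_m+q_m)\ge Y_m^2-1 . \tag{11}
$$

*A sequence of admissible pairs is always completed by setting $q_\ell=1$ and $q_{\ell+1}=-1$.*

**Proposition 5** *For every bounded sequence of admissible pairs and every $W=\sum_{j>\ell}w_j\varphi_j\in L^2(0,\pi)$,*

$$
4\int_0^\pi W^2\cos^2\psi\,d\psi\ge\sum_{j>\ell}(p_{j+1}-q_{j-1})\frac{w_j^2}{j}.
$$

**Proof.** Put $\xi_j=w_j/\sqrt j$. For $m\ge\ell+2$ we have

$$
\begin{aligned}
4(c_{m-1}w_{m-1}+c_mw_{m+1})^2&=\big(\sqrt{Y_m-1}\,\xi_{m-1}+\sqrt{Y_m+1}\,\xi_{m+1}\big)^2\\
&\ge(p_m-1)\xi_{m-1}^2+(1-q_m)\xi_{m+1}^2 .
\end{aligned}
$$

Indeed, the difference between the last two expressions is

$$
(Y_m-p_m)\xi_{m-1}^2+2\sqrt{Y_m^2-1}\,\xi_{m-1}\xi_{m+1}+(Y_m+q_m)\xi_{m+1}^2,
$$

which is nonnegative by (11). Also,

$$
4c_{\ell+1}^2w_{\ell+2}^2=2\xi_{\ell+2}^2=(1-q_{\ell+1})\xi_{\ell+2}^2 .
$$

We add these relations and use (9) and $q_\ell=1$. All the series converge absolutely. □

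We now choose the pairs so that the two diagonal forms together dominate the eigenvalues $\nu_j$. The choice follows the oscillation of $\nu_j$, so that negative eigenvalues compensate the neighboring positive ones.

**Proposition 6** *For every $\ell\ge0$ there is a bounded sequence of admissible pairs such that the numbers $E_j=5j\nu_j+q_{j-1}-p_{j+1}$ satisfy*

$$
E_j\le\frac{14j}{N_j}\qquad\text{for all } j>\ell,\ j\ne2. \tag{12}
$$

*For $\ell=0$ the sequence also satisfies $E_2\le28/N_2+1.74$.*

**Proof.** Define

$$
d_m=\frac{5\cos m\theta}{2s^2},\qquad D_m=\max\{d_m^2-1,\,0\}.
$$

Then $5j\nu_j=d_{j+1}-d_{j-1}$. The recurrence $d_{m+1}=-2td_m-d_{m-1}$ gives the following values, with $d_m$ rounded to four decimals.

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $d_m$ | 4.7613 | −3.2813 | −0.2387 | 3.6103 | −4.7374 | 2.9194 | 0.7136 |

| $m$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
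|---|---|---|---|---|---|---|---|
| $d_m$ | −3.9029 | 4.6659 | −2.5281 | −1.1813 | 4.1564 | −4.5475 | 2.1115 |
| $D_m\le$ | 14.24 | 20.78 | 5.40 | 0.40 | 16.28 | 19.68 | 3.46 |

For all indices we have $d_m^2\le d_0^2<22.68$ and

$$
d_{j-1}^2+d_{j+1}^2=d_0^2(1+\cos2\theta\cos2j\theta)\le d_0^2(2-2t^2)<23.81 .
$$

It follows that

$$
D_{j+1}\le22.81-d_{j-1}^2,\qquad D_{j-1}+D_{j+1}\le21.81. \tag{13}
$$

*Choice of the pairs.* For $m\ge\max\{7,\ell+2\}$ we take

$$
p_m=d_m-\rho_m,\qquad q_m=d_m+\rho_m,\qquad \rho_m=\sqrt{Y_m^2+D_m}-Y_m .
$$

The numbers $Y_m-p_m$ and $Y_m+q_m$ have positive sum, and their product is $Y_m^2+D_m-d_m^2\ge Y_m^2-1$. So these pairs are admissible. They are bounded, because

$$
2Y_m\rho_m=D_m-\rho_m^2,\qquad 0\le\rho_m\le\frac{D_m}{2Y_m}. \tag{14}
$$

For $\ell+2\le m\le6$ we take $(p_m,q_m)$ from the following table.

| $\ell$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
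|---|---|---|---|---|---|
| 0 | (−1, −1) | (2, 5) | (−7.5, −2.45) | (2.1, 3.3) | (1, 1) |
| 1 | | (1, 1) | (−7.5, −2.45) | (1, 1) | (1, 1) |
| 2 | | | (−6.9, −1.9) | (1, 1) | (1.1, 1.2) |
| 3 | | | | (1, 1) | (1.1, 1.2) |
| 4 | | | | | (1.15, 1.4) |

The pairs $(1,1)$ and $(-1,-1)$ are always admissible. For the other eight, both factors in (11) are positive. Read row by row, the product conditions follow from

$$
8\ge8,\quad17.825\ge15,\quad24.07\ge24,\quad11.55\ge11.25,
$$

$$
5.64\ge5.25,\quad24.18\ge24,\quad15.08\ge15,\quad6.16\ge55/9 .
$$

With these choices,

$$
E_j=q_{j-1}-d_{j-1}+\rho_{j+1}\qquad\text{for } j\ge6,\ j>\ell. \tag{15}
$$

We distinguish five cases, which cover all $j>\ell\ge0$.

*Case 1: $j\in\{1,2,4,6\}$.* For $\ell=0$ we have

$$
E_1=-3,\qquad E_2<3.892<\tfrac{28}{13}+1.74,\qquad E_4<2.21<\tfrac{56}{25}.
$$

For $1\le\ell\le3$ we have $q_3\le1=p_5$, so $E_4<0$. By (10), (14) and (15), we have $E_6<1.41$ for $\ell=0$ and $E_6<0.72$ for $1\le\ell\le5$. Both bounds are less than $84/45\le84/N_6$.

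*Case 2: $j\in\{3,5,7\}$ and $\ell\le4$.* Substitution gives the next table. Each entry shows an upper bound for $E_j$ followed by a lower bound for $14j/N_j$.

| $\ell$ | $j=3$ | $j=5$ | $j=7$ |
|---|---|---|---|
| 0 | 2.01 < 2.33 | 2.01 < 2.05 | 1.50 < 1.68 |
| 1 | 2.01 < 2.62 | 2.01 < 2.18 | 1.53 < 1.75 |
| 2 | 3.41 < 3.50 | 2.46 < 2.50 | 1.81 < 1.88 |
| 3 | | 3.352 < 3.365 | 1.93 < 2.13 |
| 4 | | 5.302 < 5.316 | 2.34 < 2.41 |

*Case 3: $j=\ell+1\ge7$.* Here $q_{j-1}=1$, $N_j=j+9$ and $Y_{j+1}\ge11/4$. We use (13)–(15) and maximize over $d_{j-1}$ to get

$$
E_j\le1-d_{j-1}+\tfrac2{11}D_{j+1}\le1+\tfrac{11}8+\tfrac2{11}\cdot22.81<6.53 .
$$

For $j\ge8$ we have $14j/(j+9)>6.58$. For $j=7$ the first inequality gives $E_7<4.1<98/16$.

*Case 4: $j=\ell+2\ge7$.* Here $q_{j-1}=-1$, $N_j=3j+7$ and $Y_{j+1}=(5j-1)/(j+1)\ge17/4$. In the same way,

$$
E_j\le-1-d_{j-1}+\tfrac2{17}D_{j+1}\le-1+\tfrac{17}8+\tfrac2{17}\cdot22.81<3.81 .
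$$

For $j\ge11$ we have $14j/(3j+7)\ge3.85$. For $j=7,9,10$ the first inequality gives $E_j<3.5\le14j/N_j$. For $j=8$ it gives $E_8<3.54<112/31$.

*Case 5: $j\ge8$ and $j\ge\ell+3$.* Write $\rho=\rho_{j-1}$, so that $E_j=\rho+\rho_{j+1}$. We have

$$
N_j=(j-1)Y_{j-1}+2j+8\le(j+1)Y_{j+1}.
$$

By (14), this implies

$$
2N_jE_j\le\Phi_j:=(j-1)(D_{j-1}-\rho^2)+(4j+16)\rho+(j+1)D_{j+1}.
$$

It suffices to prove that $\Phi_j\le28j$.

If $j\ge13$, then $Y_{j-1}\ge17/6$ by (10). Hence $D_{j-1}\ge\rho^2+\frac{17}3\rho$, and in particular $\rho\le3$. Using (13), we obtain

$$
\Phi_j\le(j+1)(21.81+4\rho-\rho^2)+\tfrac23\rho\le25.81(j+1)+2\le28j .
$$

If $8\le j\le12$, the expression defining $\Phi_j$ is increasing in $\rho$ on $[0,2.9]$. We bound $\rho$ from its definition, using (10) and the tabulated bound for $D_{j-1}$, and find:

| $j$ | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|
| $\rho\le$ | 1.94 | 2.58 | 0.85 | 0.08 | 2.11 |
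| $\Phi_j\le$ | 216 | 251.2 | 269 | 245 | 311 |
| $28j$ | 224 | 252 | 280 | 308 | 336 |

This proves (12) in all cases. □

We now return to the sphere. For $w\in L^2(\mu)$ and $\omega\in S^2$ define

$$
W_\omega(\psi)=\sqrt{2/\pi}\;w(\cos\psi,\omega\sin\psi)\,\sin\psi .
$$

**Proposition 7 (Spectral inequality)** *If $w\in L^2(\mu)$ and $\Pi w=4\beta x_1$, then*

$$
\langle w,Hw\rangle\le\frac45\int x_1^2w^2\,d\mu+\frac{14}5\int_{S^2}\mathcal G(W_\omega)\,d\omega+0.696\,\beta^2 . \tag{16}
$$

**Proof.** Expand $W_\omega(\psi)=\sum_ZW^Z(\psi)Z(\omega)$ in a real orthonormal basis of spherical harmonics $Z$ on $S^2$, starting with $Z=1$. Fix one $Z$, of degree $\ell$, and write $W^Z=\sum_{j>\ell}w_j\varphi_j$. This component contributes $\sum_j\nu_jw_j^2$ to $\langle w,Hw\rangle$. Propositions 4 and 5 give

$$
\sum_{j>\ell}\nu_jw_j^2-\frac45\int_0^\pi(W^Z)^2\cos^2\psi\,d\psi-\frac{14}5\mathcal G(W^Z)\le\sum_{j>\ell}\Big(E_j-\frac{14j}{N_j}\Big)\frac{w_j^2}{5j}.
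$$

By Proposition 6, only the term $j=2$ on the right can be positive, and this term is present only for $\ell\le1$. For $\ell=1$ the assumption on $\Pi w$ gives $w_2=0$. For $\ell=0$ it gives $w_2=2\beta$, so the term is at most $0.174\cdot4\beta^2$. Summing over $Z$ and using Parseval's identity on $S^2$, we obtain (16). □

## 5 An estimate along the meridians

In this section we use the constraint $0\le u\le1$ to bound the right hand side of (16) by a linear function of $u$. Each product $u(\psi)u(\tau)$ may be replaced by either of its factors, and we choose the factor according to the position of the two points.

**Proposition 8** *There is a function $K\ge0$ on $(0,\pi/2)$ such that*

$$
K(\psi)<h-\tfrac45\cos^2\psi-0.017\cos\psi, \tag{17}
$$

*and such that every measurable $u:(0,\pi/2)\to[0,1]$ satisfies*

$$
\frac{14}5\int_0^{\pi/2}\!\!\int_0^{\pi/2}\Gamma(\psi,\tau)\,u(\psi)u(\tau)\sin\psi\sin\tau\,d\psi\,d\tau\le\int_0^{\pi/2}Ku\,\sin^2\psi\,d\psi. \tag{18}
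$$

**Proof.** For $\psi\le\tau$ we have $0\le\Gamma(\psi,\tau)\le\frac13e^{-3\tau}\sinh3\psi$. If both points are less than $\pi/4$, we bound $u(\psi)u(\tau)$ by the value of $u$ at the larger point. Otherwise we bound it by the value at the smaller point. This proves (18) with

$$
K(\psi)=\frac{28}{15}\,\frac{\sinh3\psi}{\sin\psi}\int_\psi^{\pi/2}e^{-3\tau}\sin\tau\,d\tau\qquad\text{for }\psi\ge\frac\pi4,
$$

and with $K=K_1+K_2$ for $\psi<\pi/4$, where

$$
K_1=\frac{28}{15}\,\frac{e^{-3\psi}}{\sin\psi}\int_0^\psi\sinh3\tau\,\sin\tau\,d\tau,\qquad
K_2=\frac{28}{15}\,\frac{\sinh3\psi}{\sin\psi}\int_{\pi/4}^{\pi/2}e^{-3\tau}\sin\tau\,d\tau .
$$

It remains to verify (17).

*The range $\pi/4\le\psi<\pi/2$.* Let $k(\psi)=\frac{14}{15}\cos\psi-\frac45\cos^2\psi\sin\psi$. Then $k(\pi/2)=0$ and

$$
3k-k'=\tfrac{14}{15}\sin\psi+\tfrac45\cos\psi\,\big(\tfrac72-3\sin\psi\cos\psi-2\sin^2\psi+\cos^2\psi\big)\ge\tfrac{14}{15}\sin\psi .
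$$

Therefore

$$
K\sin\psi\le\frac{14}{15}\int_\psi^{\pi/2}e^{3(\psi-\tau)}\sin\tau\,d\tau\le\int_\psi^{\pi/2}e^{3(\psi-\tau)}(3k-k')(\tau)\,d\tau=k(\psi).
$$

So $K\le\frac{14}{15}\cot\psi-\frac45\cos^2\psi$. In this range $h=(t/s)\cot\psi$, and $t/s>0.951>\frac{14}{15}+0.017$. This proves (17).

*The range $0<\psi<\pi/4$.* Put $\eta=\sin\psi$. We first show that

$$
K_1\le\tfrac{14}{45}\,\eta<0.3112\,\eta . \tag{19}
$$

This amounts to $\int_0^\psi\sinh3\tau\sin\tau\,d\tau\le\frac16e^{3\psi}\sin^2\psi$. By differentiation, it is enough to check that

$$
3(1-e^{-6\psi})\le3\sin\psi+2\cos\psi\qquad\text{on }[0,\pi/4].
$$

The right hand side is concave, equals $2$ at $0$, and exceeds $3$ at $0.4$ and at $\pi/4$. It is therefore at least $\min\{3,\,2+2.5\psi\}$. The left hand side is less than $3$. It also lies below its tangent at $\psi=1/3$, hence below $1.79+2.44\psi$. This proves (19).

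Next, integration gives

$$
K_2=\frac{14}{75}\big(2\sqrt2\,e^{-3\pi/4}-3e^{-3\pi/2}\big)\frac{F(\eta)}\eta\le0.04502\,\frac{F(\eta)}{\eta},\qquad F(\eta)=\sinh(3\arcsin\eta).
$$

The odd function $F$ solves $(1-\eta^2)F''-\eta F'=9F$. Its Taylor coefficients thus satisfy $(i+1)(i+2)F_{i+2}=(i^2+9)F_i$ with $F_1=3$, and they are nonnegative. Hence $K_2$ is a convex function of $\eta^2$. At $\eta^2=0,\frac14,\frac12$ its values, extended by continuity, are at most $0.1351$, $0.2073$ and $0.3329$. Consequently,

$$
K_2\le\begin{cases}0.1351+0.2888\,\eta^2,&\eta\le\frac12,\\[2pt]0.0817+0.5024\,\eta^2,&\frac12\le\eta<\frac1{\sqrt2}.\end{cases} \tag{20}
$$

Let $R$ be the right hand side of (17) minus $K$. Then

$$
R\ge h-0.817+0.8\eta^2-K_1-K_2 .
$$

For $\eta\le t$ we have $h=1$, and (19) and (20) give

$$
R\ge\begin{cases}0.0479-0.3112\,\eta+0.5112\,\eta^2,&\eta\le\frac12,\\[2pt]0.1013-0.3112\,\eta+0.2976\,\eta^2,&\frac12\le\eta\le t.\end{cases}
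$$

Both quadratics have negative discriminant, so $R>0$.

For $t<\eta<1/\sqrt2$ we have $h>0.951$, $\cot\psi>1$ and $\psi>3/4$. Computing the integral in $K_1$, we find

$$
K_1=\frac7{75}\Big(3(1+e^{-6\psi})-(1-e^{-6\psi})\cot\psi\Big)\le\frac7{75}\big(2+4e^{-9/2}\big)<0.191 .
$$

Hence $R\ge0.134-0.191-0.0817+0.2976\,t^2>0$. □

We can now prove that hemispheres are optimal.

**Proof of Theorem 2.** Hemispheres give equality. Suppose that $J(f)\ge J(f_0)$. After a rotation we may assume (4), and we define $u$, $w$ and $\beta$ as in Proposition 3.

On each meridian, $W_\omega$ is nonnegative on $(0,\pi/2)$ and nonpositive on $(\pi/2,\pi)$. Since $\Gamma\ge0$, pairs of points in different halves give a nonpositive contribution to $\mathcal G(W_\omega)$. Also, $\Gamma(\pi-\psi,\pi-\tau)=\Gamma(\psi,\tau)$. We extend $K$ by $K(\pi-\psi)=K(\psi)$, apply (18) to each half and integrate over $\omega$. This gives

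$$
\frac{14}5\int_{S^2}\mathcal G(W_\omega)\,d\omega\le\int Ku\,d\mu .
$$

Moreover, $w^2\le u$, and (6) gives $0.696\,\beta^2\le0.017\,\beta$. From (5) and (16) we conclude that

$$
\int hu\,d\mu\le\langle w,Hw\rangle\le\int\Big(K+\tfrac45x_1^2+0.017\,|x_1|\Big)u\,d\mu .
$$

By (17), the factor in parentheses is strictly less than $h$ almost everywhere. Since $u\ge0$, it follows that $u=0$, and hence $f=f_0$, almost everywhere. □

## 6 Finite instances of rank four

In this section we discretize the sphere. For $0<\delta\le0.3$, let $x^1,\dots,x^n$ be a maximal set of points of $S^3$ with mutual Euclidean distances at least $\delta$. Partition $S^3$ into the corresponding Voronoi cells $C_1,\dots,C_n$, and put $\mu_i=\mu(C_i)$. The cell $C_i$ contains all points at distance less than $\delta/2$ from $x^i$, and it lies within distance $\delta$ of $x^i$. Hence, for an absolute constant $C$,

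$$
\mu_i\ge\delta^3/C,\qquad n\le C\delta^{-3}. \tag{21}
$$

Let $G_\delta$ be the graph with weights

$$
a_{ij}=2\,\mathbb P(x\in C_i,\ y\in C_j).
$$

We have $a_{ii}=0$, because $\|x-y\|>2\delta$. Thus $\sum_{i<j}a_{ij}=1$. To unit vectors $v_1,\dots,v_n$ we associate the function $g$ that equals $v_i$ on $C_i$. With $H$ acting on each component,

$$
\sum_{i<j}a_{ij}\frac{1-v_i^Tv_j}2=\frac{1+\langle g,Hg\rangle}2 . \tag{22}
$$

We first estimate the two optimal values.

**Proposition 9** *We have $z_1(G_\delta)\le\theta/\pi$ and $z_4(G_\delta)\ge\frac{1+t}2(1-\delta^2)$.*

**Proof.** The first inequality follows from (22) and Theorem 2. For the second, take $v_i=x^i$. The operator $tI-H$ annihilates the linear functions and has norm at most $1+t$. Since $\|g\|_2=1$ and $\|g-x\|_2\le\delta$, we get

$$
t-\langle g,Hg\rangle=\big\langle g-x,\,(tI-H)(g-x)\big\rangle\le(1+t)\delta^2 .
$$

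We conclude by (22). □

The rank of the optimal solutions is determined by the multipliers of Proposition 2.

**Proposition 10** *If $\delta$ is sufficiently small, every optimal solution of Problem* (SDP) *for $G_\delta$ has rank four.*

**Proof.** Let $VV^T$ be optimal, and let $g$ be the function associated with the rows $v_i$ of $V$. Write $g=Bx+\tilde g$, where $Bx=\Pi g$. All constants implied below are absolute.

By (2), (22) and Proposition 9,

$$
(t-\nu_5)\|\tilde g\|_2^2\le t-\langle g,Hg\rangle\le(1+t)\delta^2,
$$

so $\|\tilde g\|_2\le2\delta$. Since $\|g(x)\|=1$ everywhere, the Cauchy–Schwarz inequality gives

$$
\int\big|x^T(B^TB-I_4)x\big|\,d\mu\le4\delta .
$$

All norms on the symmetric $4\times4$ matrices are equivalent, so $B^TB=I_4+O(\delta)$. The columns of $B=4\int gx^Td\mu$ lie in the span of the $v_i$. Hence $V$ has rank at least four for small $\delta$.

Let $\chi_i$ be the indicator of $C_i$ divided by $\mu_i$. Given $x$, the point $y$ is uniform on a two dimensional sphere of radius $s$, so it lies in $C_i$ with probability $O(\delta^2)$. By (21), this gives $\|H\chi_i\|_\infty=O(\delta^{-1})$. As $\|H\chi_i\|_1=1$, we obtain $\|H\chi_i\|_2=O(\delta^{-1/2})$. Therefore

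$$
-\frac1{2\mu_i}\sum_ja_{ij}v_j=\int\chi_i\,Hg\,d\mu=tB\int\chi_i\,x\,d\mu+\int(H\chi_i)\,\tilde g\,d\mu=tBx^i+O(\sqrt\delta).
$$

Let $\lambda$ be the multiplier of Proposition 2 and put $S=A+\mathrm{Diag}(\lambda)$. From $S\succeq0$ and $a_{ii}=0$ we get $\lambda_i\ge0$. Then $SV=0$ yields

$$
\lambda_i=\Big\|\sum_ja_{ij}v_j\Big\|=2\mu_i\big(t+O(\sqrt\delta)\big).
$$

For small $\delta$ we thus have $\lambda_i>2\mu_i\nu_5$ for all $i$.

Identify $\xi\in\mathbb R^n$ with the function that equals $\xi_i$ on $C_i$. If $\xi\ne0$ and $\Pi\xi=0$, then (2) gives

$$
\xi^TS\xi=\sum_i\lambda_i\xi_i^2-2\langle\xi,H\xi\rangle\ge\sum_i(\lambda_i-2\mu_i\nu_5)\xi_i^2>0 .
$$

So $\Pi$ is injective on the kernel of $S$, and this kernel has dimension at most four. Since $SV=0$, the rank of $V$ is at most four. □

**Proof of Theorem 1.** Take $G_\delta$ with $\delta=\sqrt\varepsilon$, where $\varepsilon\le0.09$ is small enough for Proposition 10 to apply. That proposition gives (ii), and (21) gives the bound on the number of vertices. By Proposition 9,

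$$
\frac{z_1}{z_4}\le\frac{2\theta}{\pi(1+t)(1-\varepsilon)}=\frac{\alpha_{\rm GW}}{1-\varepsilon}\le\alpha_{\rm GW}+\varepsilon,
$$

which is (i). Letting $\varepsilon\to0$ shows that $\alpha_4\le\alpha_{\rm GW}$. For $r\ge4$, Proposition 1 and the monotonicity of $z_r$ give $\alpha_{\rm GW}\le\alpha_r\le\alpha_4$. □

## References

[1] A. Avidor and U. Zwick. Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT. In *APPROX–RANDOM 2005*, Lecture Notes in Computer Science 3624, pages 14–25. Springer, 2005.

[2] A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. *Duke Mathematical Journal*, 43:245–268, 1976.

[3] J. Briët, F. M. de Oliveira Filho and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP 2010*, Lecture Notes in Computer Science 6198, pages 31–42. Springer, 2010.

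[4] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95:329–357, 2003.

[5] S. Burer, R. D. C. Monteiro and Y. Zhang. Rank-two relaxation heuristics for max-cut and other binary quadratic programs. *SIAM Journal on Optimization*, 12:503–521, 2002.

[6] H.-C. Chang, S. Ghoshal and E. Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.

[7] T. S. Chihara. *An Introduction to Orthogonal Polynomials*. Gordon and Breach, 1978.

[8] D. Chistikov, O. Goulko, A. Kent and M. Paterson. Globe-hopping. *Proceedings of the Royal Society A*, 476, 2020.

[9] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[10] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 201:561–624, 2015.

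[11] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures and Algorithms*, 20:403–440, 2002.

[12] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[13] L. Grippo, L. Palagi and V. Piccialli. An unconstrained minimization method for solving low rank SDP relaxations of the max cut problem. Technical Report 7, Dipartimento di Informatica e Sistemistica "Antonio Ruberti", Università di Roma "La Sapienza", 2007.

[14] F. M. de Oliveira Filho and F. Vallentin. On the integrality gap of the maximum-cut semidefinite programming relaxation in fixed dimension. *Discrete Analysis*, 2020:10, 2020.
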